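# On the Limits of Reinforcement Learning Hyper-Heuristics with Three or More Operators on LeadingOnes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection hyper-heuristics try to learn during the run which low-level heuristic to apply. Oliveto, Wang, Wu and Xu recently showed that a Reinforcement Learning Hyper-heuristic (RLHH) with the operators $\mathrm{RLS}_1$ and $\mathrm{RLS}_2$ optimises LeadingOnes in the best possible expected time, up to an overhead of $o(n^2)$. They left open larger heuristic sets, multiplicative updates and max choice selection. We study the operators $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$ with $m\ge3$. If reward and penalty are both additive or both multiplicative, then under roulette wheel or max choice selection every parameter setting has overhead $\Omega(n^2/\log^2 n)$. This is tight for constant $m$. For constant $m$, additive updates and roulette wheel selection, the best overhead with penalty $\beta$ and minimum weight $w_{\min}$ is $\Theta(n^2/\log^2\rho)$, where $\rho=\min\{n,\,2+\beta n/w_{\min}\}$. So the values $\beta=1/n$, $w_{\min}=1$ used for two operators give a suboptimal leading constant with three, whatever the other parameters. In contrast, an additive reward combined with a multiplicative penalty and max choice can achieve overhead $O(n^{3/2}\sqrt{\log n})$ for every constant $m$.

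**Keywords:** Hyper-heuristics · Reinforcement Learning · Runtime Analysis · Lower Bounds

## 1 Introduction

A selection hyper-heuristic (HH) is given a set of low-level heuristics and decides in every step which one to apply [4]. Its learning mechanism is naturally compared with an ideal schedule that always applies the currently best heuristic. We call the difference between their expected runtimes the *overhead*.

The usual benchmark for this comparison is LeadingOnes with the operators $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$, where $\mathrm{RLS}_j$ flips $j$ distinct random bits. For constant $m$, the Generalised Random Gradient (GRG) HH has overhead $o(n^2)$ if its learning period is well chosen [11]. The Adaptive Random Gradient HH obtains the same guarantee while adjusting this period itself [8].

Applications often use reinforcement learning instead. In the scheme of Nareyek [12], each heuristic has a weight that rises after a success and falls after a failure. The next heuristic is drawn proportionally to the weights (*roulette wheel*) or is one of largest weight (*max choice*). Alanazi and Lehre [1] analysed the variant with additive reward $\alpha$, additive penalty $\beta$ and roulette wheel selection. They showed that for $\alpha\le\beta$ it behaves like uniform selection.

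The closest work to ours is by Oliveto, Wang, Wu and Xu [13]. For $m=2$ they obtain overhead $o(n^2)$ with $\alpha=1+1/\log n$, $\beta=1/n$ and weights between $1$ and $n/\log^{1+\gamma}n$, where $0<\gamma<1$. They ask about larger heuristic sets, multiplicative updates and max choice.

In this paper we determine how far their result extends in these three directions. We consider all *score-based* HHs. These keep additively updated scores and select by max choice, or with probabilities proportional to any positive non-decreasing function of the score. Multiplicative updates and softmax selection are special cases.

For $3\le m\le n$, every score-based HH has overhead $\Omega(n^2/\log^2 n)$, even if its parameters and the initial score of each operator are tuned to $n$ (Theorem 1). For additive updates with roulette wheel selection the bound improves to $\Omega(n^2/\log^2\rho)$, where $\rho=\min\{n,2+\beta n/w_{\min}\}$. Both bounds are attained for constant $m$ (Theorem 3). Hence, for constant $m\ge3$, the algorithm of [13] can be tuned to the optimal leading constant if and only if $\beta n/w_{\min}\to\infty$. We know of no earlier lower bound on the overhead of RLHH that covers all parameter values.

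The barrier depends on the form of the update rule. With an additive reward, a multiplicative penalty and max choice, suitable parameters give overhead $O(n^{3/2}\sqrt{\log n})$ for constant $m$ (Theorem 4). For $m\ge3$ this is smaller than the overhead of every score-based HH by a polynomial factor. It agrees with Nareyek's experiments, which favoured weak rewards, strong penalties and max choice [12].

## 2 Preliminaries

We define the algorithms and the benchmark, and then collect our tools and notation.

### 2.1 Algorithm

A *score-based RLHH* has a reward $\alpha>0$, a penalty $\beta\ge0$ and bounds $-\infty\le x_{\min}\le x_{\max}\le\infty$. Its initial scores $x_1,\dots,x_m$ are arbitrary real numbers within these bounds. It starts from a uniformly random bit string and repeats the following step.

1. Select $j\in\{1,\dots,m\}$. Under *roulette wheel* selection, $j$ has probability $g(x_j)/\sum_k g(x_k)$ for a given positive non-decreasing function $g$. Under *max choice*, $j$ is uniform among the indices of highest score.
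2. Apply $\mathrm{RLS}_j$ to the current solution.
3. If the offspring is strictly fitter (a *success*), accept it and set $x_j\gets\min\{x_j+\alpha,x_{\max}\}$. Otherwise set $x_j\gets\max\{x_j-\beta,x_{\min}\}$.

All parameters, including $g$, may depend on $n$ and $m$. Three update rules for weights $w$ are covered, with either selection rule.

| Updates | Success | Failure | Score $x$ | $g(x)$ |
|---|---|---|---|---|
| additive | $w+\alpha$ | $w-\beta$ | $w$ | $x$ |
| multiplicative | $e^{\alpha}w$ | $e^{-\beta}w$ | $\ln w$ | $e^x$ |
| power ($w>1$) | $w^{\exp(\alpha)}$ | $w^{\exp(-\beta)}$ | $\ln\ln w$ | $\exp(e^x)$ |

The first row, with roulette wheel selection and $w_{\min}>0$, is the algorithm of [1,13]. We call it the *additive RLHH*.

A roulette wheel configuration has *contrast at most $\rho$* if
$$g(x_{\max})\le\rho\,(1+r/n)\,g(\max\{x_{\max}-r\beta,\,x_{\min}\})\qquad\text{for all } r\in\mathbb N_0. \tag{1}$$
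The condition is void if $x_{\max}=\infty$. The additive RLHH has contrast at most $2+\beta n/w_{\min}$. Indeed, $w=\max\{w_{\max}-r\beta,w_{\min}\}$ satisfies $w_{\max}\le w+r\beta\le w(1+r\beta/w_{\min})$.

### 2.2 Benchmark Function

LeadingOnes is the function $\mathrm{LO}(s)=\sum_{i=1}^n\prod_{k=1}^i s_k$ on $\{0,1\}^n$. We call the current fitness the *level*. At level $i<n$, the operator $\mathrm{RLS}_j$ succeeds with probability
$$P_j(i)=\binom{n-i-1}{j-1}\Big/\binom nj\le \frac jn .$$
Let $P_*(i)=\max_{j\le m}P_j(i)$. This is at least $P_1(i)=1/n$.

Given the operators and fitness values seen so far, the bits behind the first zero are uniformly distributed [3,6]. The levels can therefore be generated as follows. *Mark* each of $0,\dots,n-1$ independently with probability $1/2$, and always mark $n$. The run starts at the lowest marked level, and each success moves it to the next one. The ideal schedule has expected runtime [8,11]
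$$T_{\mathrm{opt}}=\frac12\sum_{i=0}^{n-1}\frac1{P_*(i)} .$$

### 2.3 Mathematical Tools

We use the following standard inequalities.

* **Chernoff.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$ for $0<\delta<1$.
* **Doob.** A non-negative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.
* **Freedman [9].** Suppose that martingale differences have absolute value at most $2$ and conditional variances summing to at most $v$. Then their sum has absolute value at least $\Delta$ with probability at most $2\exp(-\Delta^2/(2v+4\Delta/3))$.

### 2.4 Notation

Before step $t=0,1,\dots$ the level is $i_t$ and the scores are $x_j^{(t)}$. The step applies $\mathrm{RLS}_{J_t}$. Let $T(y)$ be the first time with $i_t\ge y$. The runtime is $T=T(n)$ and the *overhead* is $\mathbb E[T]-T_{\mathrm{opt}}$. We assume throughout that $n$ is sufficiently large.

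Let $N_j(i)$ count the applications of $\mathrm{RLS}_j$ at level $i$. The *loss* of such an application is $\ell_j(i)=1-P_j(i)/P_*(i)\in[0,1]$. As in the regret decomposition for bandit problems, the overhead is the expected total loss.

**Lemma 1.** *If $\mathbb E[T]<\infty$, then $\sum_jP_j(i)\,\mathbb E[N_j(i)]=1/2$ for all $i<n$, and*
$$\mathbb E[T]-T_{\mathrm{opt}}=\sum_{i,j}\ell_j(i)\,\mathbb E[N_j(i)].$$

*Proof.* The first sum is the expected number of successes at level $i$, which is the probability that $i$ is marked. Divide by $P_*(i)$, sum over $i$, and subtract from $\mathbb E[T]=\sum_{i,j}\mathbb E[N_j(i)]$. ∎

Let $b_j=(n-j)/(j+1)$. Put $I_j=[b_j,b_{j-1}]$ for $j<m$ and $I_m=[0,b_{m-1}]$. Let $d_j(i)$ be the distance from $i$ to $I_j$.

**Lemma 2.** *We have $P_j(i)=P_*(i)$ for $i\in I_j$. Moreover,*
$$0\le P_j(i)-P_j(i+1)\le j^2/n^2\qquad\text{and}\qquad\ell_j(i)\ge d_j(i)/n .$$
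*For constant $m$, also $\ell_j(i)\le m^2(d_j(i)+1)/n$.*

*Proof.* If $P_j(i)>0$, then
$$\frac{P_{j+1}(i)}{P_j(i)}=\frac{(j+1)(n-i-j)}{j(n-j)}=1+\frac{(j+1)(b_j-i)}{j(n-j)} .$$
Since $b_j$ decreases in $j$, the first claim follows.

Write $d=d_j(i)$. If $i$ lies below $I_j$, then $\ell_j(i)\ge1-P_j(i)/P_{j+1}(i)=d/(n-i-j)\ge d/n$. If $i$ lies above $I_j$, then either $\ell_j(i)=1$ or
$$\ell_j(i)\ge1-\frac{P_j(i)}{P_{j-1}(i)}=\frac{jd}{(j-1)(n-j+1)}\ge\frac dn .$$

Next, $P_j(i)-P_j(i+1)=\binom{n-i-2}{j-2}/\binom nj\le\frac{j(j-1)}{n(n-1)}\le j^2/n^2$. Hence $P_*-P_j$ changes by at most $m^2/n^2$ per level. For constant $m$ it vanishes at a level within distance $d+1$ of $i$. Dividing by $P_*(i)\ge1/n$ gives the last claim. ∎

## 3 Three Operators Force a Large Overhead

In this section we prove the lower bound. The score of an operator drifts upwards exactly when its success probability exceeds $\beta/(\alpha+\beta)$. The parameters of [13] place this threshold close to $1/n$, where $\mathrm{RLS}_1$ and $\mathrm{RLS}_2$ cross. A third operator adds a crossing at level $b_2\approx n/3$, with success probability about $4/(3n)$. We show that one threshold cannot serve both crossings.

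Section 3.1 describes runs of small loss. Section 3.2 shows that such runs need a low threshold, which drives the score of $\mathrm{RLS}_3$ to its upper bound. Section 3.3 shows that $\mathrm{RLS}_2$ then cannot take over reliably. Section 3.4 combines these facts.

Let $3\le m\le n$ and $2\le\rho\le n$. Until Section 3.4 we assume roulette wheel selection, and that either $\rho=n$ or (1) holds. All hidden constants are absolute. For a constant $K\ge500$ to be fixed later, set
$$\delta=\frac1{10^5K\ln\rho},\qquad h=\delta n,\qquad p_\pm=\frac{4/3\pm10K\delta}{n},\qquad L=\lceil520\,n\ln\rho\rceil .$$
Then $h=\Omega(n/\log n)$, $\delta\le10^{-4}$, $1.3/n\le p_-\le p_+\le2/n$ and $p_+-p_-\le1/(4L)$. Both $nP_2$ and $nP_3$ equal $4/3+O(1/n)$ at the level nearest to $b_2$. So Lemma 2 gives
$$p_-\le P_2(i),\,P_3(i)\le p_+\qquad\text{whenever } |i-b_2|\le Kh. \tag{2}$$

### 3.1 Efficient Runs

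We restart time at $T(n/4)$. Thus we consider a run from the lowest marked level that is at least $n/4$, with arbitrary scores. Since $b_3<n/4$, all success probabilities are now at most $2/n$. Let $\Lambda$ be the total loss of the first $\min\{T,n^2\}$ steps.

A run is *typical* if the following hold for all time intervals within these steps and all distinct $j,k\in\{1,2,3\}$.

* **(T1)** The number of successes of $\mathrm{RLS}_j$ is within $n^{2/3}$ of the sum of the success probabilities of its applications. The same holds for all $m$ operators taken together.
* **(T2)** For $n/4\le y\le z\le n$, the number of marked levels in $[y,z)$ is within $n^{2/3}$ of $(z-y)/2$.
* **(T3)** The number of applications of $\mathrm{RLS}_j$ made while $x_j\le x_k$ is at most the number of applications of $\mathrm{RLS}_k$ plus $n^{3/2}$.

A run is typical with probability $1-o(1)$. This follows from Freedman's inequality, with $v=2n$ for (T1) and (T2) and $v=n^2$ for (T3), and a union bound. For (T3), note that $\mathbf 1\{J_t=j,\ x_j^{(t)}\le x_k^{(t)}\}-\mathbf 1\{J_t=k\}$ has non-positive conditional mean because $g$ is non-decreasing.

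A run is *efficient* if it is typical and $\Lambda\le h^2/100$. Step $t$ is an *error* if $d_{J_t}(i_t)\ge h$.

**Lemma 3.** *An efficient run has $T<n^2$ and at most $hn/100$ errors. For $n/4\le y$ and $y+h\le z\le n$ it satisfies the following.*

*(a) $(z-y)n/5\le T(z)-T(y)\le(z-y)n$.*

*(b) Let $j\in\{1,2,3\}$, and suppose $d_k\ge h$ on $[y,z)$ for all $k\ne j$. Then $\mathrm{RLS}_j$ is applied at least $(z-y)n/5-hn/100$ times in $[T(y),T(z))$. For each $k\in\{1,2,3\}\setminus\{j\}$, there is a time in this interval with $x_j>x_k$.*

*Proof.* A step with loss $\ell$ has success probability between $(1-\ell)/n$ and $2/n$. By (T1), any $u$ consecutive steps among the first $\min\{T,n^2\}$ contain between $(u-\Lambda)/n-n^{2/3}$ and $2u/n+n^{2/3}$ successes. By (T2), the whole run has at most $3n/8+n^{2/3}$ successes. Hence $T<n^2$. Each error has loss at least $h/n$ by Lemma 2, so there are at most $hn/100$ errors.

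The successes in $[T(y),T(z))$ correspond to the marked levels in $[y,z)$. Therefore
$$(z-y)n/4-n^{5/3}\le T(z)-T(y)\le(z-y)n/2+h^2/100+2n^{5/3},$$
which implies (a).

In (b), every application of another operator is an error, which gives the count. If $x_j\le x_k$ held throughout, then (T3) would give $hn/5-hn/100\le hn/100+n^{3/2}$, which is false. ∎

### 3.2 The Score of $\mathrm{RLS}_3$ Reaches Its Upper Bound

We first exclude high thresholds. With a high threshold, $\mathrm{RLS}_1$ cannot keep its lead during the second half of the run.

**Lemma 4.** *If $\alpha\le\frac56\beta n$, then no run is efficient.*

*Proof.* Consider an efficient run. By Lemma 3(b) there is a time $t_1\in[T(b_1-2h),T(b_1-h))$ with $x_2^{(t_1)}>x_1^{(t_1)}$. From $t_1$ on, $\mathrm{RLS}_2$ is applied at most $3hn+hn/100$ times, by Lemma 3(a) and the bound on errors. Hence
$$x_2^{(t)}\ge x_2^{(t_1)}-4\beta hn\qquad\text{for all }t\ge t_1. \tag{3}$$

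Call an application of $\mathrm{RLS}_1$ *leading* if it is made while $x_1>x_2$. By (T3), at most $4hn$ applications from $t_1$ on are not leading. By Lemma 3(b) for $[b_1+h,n)$, there are at least $n^2/11$ applications of $\mathrm{RLS}_1$ after $t_1$. Let $t_2$ be the time of the last leading one. Then $[t_1,t_2)$ contains $N\ge n^2/12$ applications of $\mathrm{RLS}_1$, of which $S\le N/n+n^{2/3}$ are successes.

A failure lowers $x_1$ by exactly $\beta$, with two exceptions. The score may already equal $x_{\min}$, in which case the application is not leading. Or the score may drop from above to $x_{\min}$, which happens at most $S+1$ times. Thus
$$x_1^{(t_2)}\le x_1^{(t_1)}+\alpha S-\beta(N-2S-1-4hn)\le x_1^{(t_1)}-\beta\big(N/6-4hn-O(n^{5/3})\big).$$
Since $N/6\ge9hn$, the right-hand side is at most $x_1^{(t_1)}-4\beta hn$. By (3) we get $x_1^{(t_2)}<x_2^{(t_2)}$, contradicting the choice of $t_2$. ∎

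With a low threshold, the score of $\mathrm{RLS}_3$ is still rising at $b_2$. It can only be overtaken if the upper bound has stopped it.

**Lemma 5.** *If $\alpha>\frac56\beta n$, then every efficient run has $x_3=x_{\max}$ at some time in $[T(b_2-500h),T(b_2+2h))$.*

*Proof.* By Lemma 3(b) there are times
$$t_1\in[T(b_2-500h),T(b_2-499h)),\qquad t_2\in[T(b_2+h),T(b_2+2h))$$
with $x_3^{(t_1)}>x_2^{(t_1)}$ and $x_2^{(t_2)}>x_3^{(t_2)}$.

Suppose $x_3<x_{\max}$ throughout $[t_1,t_2]$, so that no reward of $\mathrm{RLS}_3$ is truncated. By Lemma 3(b) for $[b_2-499h,b_2-h)$, this operator is applied $N\ge99hn$ times in $[t_1,t_2)$. By (2), (T1) and $\beta<1.2\alpha/n$,
$$x_3^{(t_2)}-x_3^{(t_1)}\ge\alpha(1.3N/n-n^{2/3})-\beta N\ge9\alpha h .$$

In the same interval $\mathrm{RLS}_2$ is applied at most $3hn+hn/100$ times. By (T1) it has at most $9h$ successes, so $x_2^{(t_2)}-x_2^{(t_1)}\le9\alpha h$. Hence $x_3^{(t_2)}>x_2^{(t_2)}$, a contradiction. ∎

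### 3.3 $\mathrm{RLS}_2$ Cannot Take Over Reliably

We now give each operator an exponential clock, as in the classical embedding of urn processes due to Athreya and Karlin [2] and Rubin (see [5]). This turns the selection process into a race between two independent random walks.

The excursions of these walks below $x_{\max}$ are too short to distinguish $p_-$ from $p_+$. Their durations can be arbitrarily heavy-tailed, since $g$ is arbitrary. We therefore compare the walks by symmetry and not by concentration.

**Lemma 6.** *There is an absolute integer constant $C$, independent of $K$, with the following property. Let $\alpha>\frac56\beta n$, and let $M$ be an integer with $n^{3/2}\le M\le n^2$. Start from any state with $x_3=x_{\max}$. Let $\mathcal E$ be the event that $\mathrm{RLS}_2$ is applied $CM$ times before $\mathrm{RLS}_3$ is applied $M$ times, and that $P_3(i_t)\ge p_-$ and $P_2(i_t)\le p_+$ in all steps until then. Then $\Pr(\mathcal E)\le2/3$.*

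*Proof.* Let $C$ be a large even integer, and write $G=g(x_{\max})$.

*Embedding.* For each $j$ and $r\ge1$, take independent variables $\xi_{j,r}\sim\mathrm{Exp}(1)$ and $U_{j,r}\sim\mathrm{Unif}(0,1)$. Let $x_{j,r}$ be the score of $\mathrm{RLS}_j$ after $r-1$ of its applications. Schedule its $r$-th application at clock time $\sum_{q\le r}\xi_{j,q}/g(x_{j,q})$, and execute all applications in clock order. The $r$-th application of $\mathrm{RLS}_j$ succeeds if and only if $U_{j,r}\le P_j(i)$, where $i$ is the current level. By memorylessness, the next operator is always chosen proportionally to $g(x_j)$. So this reproduces the algorithm.

Let $Y^-$ and $Y^+$ be walks that follow the score update rule, starting from $Y_1^\pm=x_{\max}$. Step $r$ of $Y^-$ succeeds if $U_{3,r}\le p_-$. Step $r$ of $Y^+$ succeeds if $U_{2,r}\le p_+$. Their clocks
$$V^-(r)=\sum_{q\le r}\frac{\xi_{3,q}}{g(Y_q^-)},\qquad V^+(r)=\sum_{q\le r}\frac{\xi_{2,q}}{g(Y_q^+)}$$
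are independent.

On $\mathcal E$, let $M'<M$ be the number of applications of $\mathrm{RLS}_3$ before the $CM$-th application of $\mathrm{RLS}_2$. The update is monotone in both the score and the outcome. So $x_{3,q}\ge Y_q^-$ for $q\le M'+1$, and $x_{2,q}\le Y_q^+$ for $q\le CM$. Since $g$ is non-decreasing, $\mathcal E$ almost surely implies
$$V^+(CM)<V^-(M'+1)\le V^-(M). \tag{4}$$

*Cycles.* Cut each walk after every successful step that leaves it at $x_{\max}$. The resulting cycles of each walk are independent and identically distributed. Let $R^\pm$ be the number of steps of a cycle and $D^\pm$ its clock duration.

If $R^\pm>k$, then no reward is truncated in the first $k$ steps of the cycle. Their number $S$ of successes therefore satisfies $\alpha S-\beta k\le0$, so $S\le1.2k/n$. As $p_\pm\ge1.3/n$, the Chernoff bound gives
$$\Pr(R^\pm>k)\le e^{-k/(260n)}. \tag{5}$$
In particular $\mathbb E[(R^\pm)^a]=O(n^a)$ for $a\le4$.

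Let $Q=\lceil3M/n\rceil$. Among the first $Q$ cycles of $Y^-$, let $A$ be the total duration of those with at most $L$ steps, and let $Z$ be the total duration of the others. With probability $1-o(1)$, the first $M$ steps of $Y^-$ contain fewer than $Q$ successes. In that case
$$V^-(M)\le A+Z. \tag{6}$$

Let $B$ be the total duration of the first $4Q$ cycles of $Y^+$. Their expected total number of steps is $O(M)$. So with probability $1-O(1/C)$ they end within $CM/2$ steps. Also $\sum_{CM/2<q\le CM}\xi_{2,q}\ge CM/4$ with probability $1-o(1)$. When both events occur,
$$V^+(CM)\ge B+\frac{CM}{4G}. \tag{7}$$

*Long cycles.* If $\rho=n$, then (5) gives $\Pr(Z>0)\le Qn^{-2}=o(1)$.

Otherwise (1) holds. After $r$ steps of a cycle the walk is at least $\max\{x_{\max}-r\beta,x_{\min}\}$. So, given its outcomes, a cycle with $R$ steps has expected duration at most $\rho R(1+R/n)/G$. By (5) and the Cauchy–Schwarz inequality,
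$$\mathbb E[Z]\le\frac{Q\rho}{G}\cdot O(n)\cdot e^{-L/(520n)}=O(M/G).$$
By Markov's inequality, we have in both cases
$$\Pr\Big(Z>\frac{CM}{4G}\Big)=O(1/C)+o(1). \tag{8}$$

*Short cycles.* The same sequences of outcomes form a complete cycle for both walks. Given the sequence, the duration has the same law for both. For a sequence of length at most $L$, the ratio of its probabilities under $p_+$ and $p_-$ is at least
$$\Big(\frac{1-p_+}{1-p_-}\Big)^L\ge1-2L(p_+-p_-)\ge\frac12 .$$
Put $X=D^-\mathbf 1\{R^-\le L\}$. Then $\Pr(D^+>z)\ge\frac12\Pr(X>z)$ for all $z\ge0$. Hence $B$ stochastically dominates a sum of $\mathrm{Bin}(4Q,1/2)$ independent copies of $X$. With probability $1-o(1)$ there are at least $Q$ copies.

The variable $A$ is a sum of $Q$ independent copies of $X$, and it is independent of $B$. With $A'$ an independent copy of $A$, we obtain
$$\Pr(B<A)\le\Pr(A'<A)+o(1)\le\tfrac12+o(1). \tag{9}$$

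If (6) and (7) hold and the events in (8) and (9) do not occur, then (4) fails. Therefore $\Pr(\mathcal E)\le\frac12+O(1/C)+o(1)$. This is at most $2/3$ for large $C$. ∎

### 3.4 Total Overhead

We now put the lemmata together.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $3\le m\le n$. Every score-based RLHH with operators $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$ satisfies, on LeadingOnes,*
$$\mathbb E[T]\ge T_{\mathrm{opt}}+c\,\frac{n^2}{\ln^2n}.$$
*If it uses roulette wheel selection and has contrast at most $\rho\in[2,n]$, then $\mathbb E[T]\ge T_{\mathrm{opt}}+c\,n^2/\ln^2\rho$.*

*Proof.* We may assume $\mathbb E[T]<\infty$. The scores at time $T(n/4)$ are independent of the marks from $n/4$ on. By Lemma 1, it therefore suffices to show $\mathbb E[\Lambda]\ge h^2/400$ for the restarted run with arbitrary scores. For the first claim we take $\rho=n$. Fix $K=3000C$ and $M=\lceil502hn\rceil$.

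Consider roulette wheel selection first. If $\alpha\le\frac56\beta n$, then no run is efficient by Lemma 4. Otherwise let $\sigma$ be the first time from $T(b_2-500h)$ on at which $x_3=x_{\max}$. Every efficient run has the following properties.

* By Lemma 5, $\sigma<T(b_2+2h)$.
* By Lemma 3, $\mathrm{RLS}_3$ is applied at most $501hn+hn/100<M$ times from $\sigma$ on.
* By Lemma 3(b), $\mathrm{RLS}_2$ is applied at least $(K-2)hn/5-hn/100\ge CM$ times in $[T(b_2+2h),T(b_2+Kh))$.

Together with (2), these imply the event $\mathcal E$ for the process started at the stopping time $\sigma$. By Lemma 6, a run is efficient with probability at most $2/3$. In both cases $\Pr(\Lambda>h^2/100)\ge1/3-o(1)$, so $\mathbb E[\Lambda]\ge h^2/400$.

For max choice, fix $n$ and the scores. Then $\Lambda$ is a function of finitely many random choices. Their probabilities under $g(x)=e^{\lambda x}$ converge to those under max choice as $\lambda\to\infty$. The bound with $\rho=n$ holds for every $\lambda$, so it holds in the limit. ∎

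**Corollary 1.** *Let $3\le m\le n$, $\beta=1/n$ and $w_{\min}=1$. For all $\alpha$, $w_{\max}$ and initial weights, the additive RLHH has $\mathbb E[T]\ge T_{\mathrm{opt}}+\Omega(n^2)$.*

*Proof.* The contrast is at most $3$. ∎

## 4 The Lower Bound Is Tight

From now on $m$ is constant and hidden constants may depend on it. We match Theorem 1 by letting a single success raise the score to its upper bound. The score then reaches its lower bound after $\tau$ consecutive failures, so $\tau$ plays the role of the learning period of GRG [11]. Unlike in GRG, several operators may be active at once.

Let $4\le\rho\le n$ and $\tau=\lceil n\ln\rho/(4m)\rceil$. Take $\beta>0$, a finite $x_{\min}$, $x_{\max}=x_{\min}+\tau\beta$ and $\alpha=\tau\beta$. Start all scores at $x_{\min}$. Define
$$\Gamma=\sum_{a=1}^{\tau}\frac{g(x_{\min})}{g(x_{\min}+a\beta)}$$
for roulette wheel selection, and $\Gamma=0$ for max choice.

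We have $\mathbb E[T]<\infty$. Under roulette wheel selection, the probability of selecting $\mathrm{RLS}_1$ is bounded away from zero for fixed $n$. Under max choice, selection is uniform after $m\tau$ consecutive failures.

The next lemma compares how often two operators are used.

**Lemma 7.** *Let $W$ be an interval of levels on which $P_j\le p<1$ and $P_k\ge p'$. Let $N_j$ and $N_k$ count the applications of the two operators in $W$. Then*
$$(1-p)^\tau\,\mathbb E[N_j]\le(1-p')^\tau\,\mathbb E[N_k]+2\tau+\Gamma(|W|+1).$$

*Proof.* Let $F_j$ and $F_k$ count those applications in $W$ that are made at score $x_{\min}$. Under roulette wheel selection,
$$\mathbb E\sum_t\mathbf 1\{i_t\in W,\,J_t=j\}\frac{g(x_{\min})}{g(x_j^{(t)})}=\mathbb E\sum_t\mathbf 1\{i_t\in W\}\frac{g(x_{\min})}{\sum_lg(x_l^{(t)})},$$
and the right-hand side does not depend on $j$.

The left-hand side is at least $\mathbb E[F_j]$. For operator $k$, its successes cut its applications in $W$ into at most $|W|+1$ stretches. In each stretch, the applications above $x_{\min}$ contribute at most $\Gamma$. Hence
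$$\mathbb E[F_j]\le\mathbb E[F_k]+\Gamma(|W|+1).$$
This also holds for max choice. There an operator at $x_{\min}$ is selected only when all scores are equal, so $\mathbb E[F_j]=\mathbb E[F_k]$.

Decide the $r$-th application of $\mathrm{RLS}_j$ in $W$ by an independent uniform variable $U_r$, as in Lemma 6. Application $r+\tau$ is made at $x_{\min}$ exactly if the $\tau$ preceding ones fail. Therefore
$$F_j\ge\sum_{r\le N_j}\mathbf 1\{U_r,\dots,U_{r+\tau-1}>p\}-\tau .$$
The event $\{N_j\ge r\}$ is independent of $U_r,U_{r+1},\dots$, so $\mathbb E[F_j]\ge(1-p)^\tau\mathbb E[N_j]-\tau$.

In the same way, $F_k$ is at most $\tau$ plus the corresponding sum for operator $k$ and $p'$. So $\mathbb E[F_k]\le(1-p')^\tau\mathbb E[N_k]+\tau$, and the claim follows. ∎

**Theorem 2.** *Let $m\ge2$ be constant. If $\Gamma=O(n/\sqrt\rho)$, then the above configuration has overhead $O(n^2/\ln^2\rho)$.*

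*Proof.* In this proof let $h=n/\ln\rho$. Cut the levels of each $I_k$ into blocks of $\lceil h\rceil$ levels and at most one shorter block, assigning shared endpoints to one side. This gives $O(\ln\rho)$ blocks.

Fix a block $W\subseteq I_k$ and an operator $j\ne k$. Let $d=\min_Wd_j$, $p=\max_WP_j$ and $p'=\min_WP_k$. Lemma 1 gives $\mathbb E[N_k]=O(nh)$. Lemma 2 gives $p'-p\ge(d-m^2h)/n^2$. Since $\tau h/n^2=(1+o(1))/(4m)$ and $p\le m/n$,
$$\Big(\frac{1-p'}{1-p}\Big)^\tau=O\big(e^{-d/(4mh)}\big),\qquad(1-p)^{-\tau}=O(\rho^{1/4}).$$
Lemma 7 now yields
$$\mathbb E[N_j]=O\big(nh\,e^{-d/(4mh)}\big)+O\big(\rho^{1/4}(\tau+\Gamma h)\big).$$

By Lemma 2, each of these applications has loss $O((d+h)/n)$. For each $j$ and each integer $a\ge0$, only $O(1)$ blocks have $ah\le d<(a+1)h$. So the first terms contribute
$$O(h^2)\sum_{a\ge0}(a+1)e^{-a/(4m)}=O(h^2)$$
to the overhead. Losses are at most $1$, so the second terms contribute
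$$O\big(\rho^{1/4}(n\ln^2\rho+\Gamma n)\big)=O\big(n^{5/4}\ln^2n+n^2\rho^{-1/4}\big)=O(h^2).\qquad∎$$

Together, the two theorems determine the best achievable overhead.

**Theorem 3.** *Consider LeadingOnes with $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$ for a constant $m\ge3$.*

*(i) Take additive, multiplicative or power updates, with roulette wheel or max choice selection. In each of these six cases, the infimum of the overhead over all parameter settings is $\Theta(n^2/\log^2n)$.*

*(ii) For the additive RLHH with given $\beta\ge0$ and $w_{\min}>0$, the infimum over $\alpha$, $w_{\max}$ and the initial weights is $\Theta(n^2/\ln^2\rho)$, where $\rho=\min\{n,\,2+\beta n/w_{\min}\}$.*

*Proof.* The lower bounds follow from Theorem 1.

For (ii) with $\rho<4$, take $w_{\max}=w_{\min}$. Selection is then uniform and $\mathbb E[T]\le mn^2/2$. For $\rho\ge4$ we have $\beta/w_{\min}\ge\rho/(2n)$. So
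$$\Gamma\le\sum_{a=1}^\tau\frac1{1+a\rho/(2n)}\le\frac{2n}\rho\ln\Big(1+\frac{\tau\rho}{2n}\Big)=O(n/\sqrt\rho),$$
and Theorem 2 applies.

For (i), take $\rho=n$ and $\beta=x_{\min}=1$. The additive roulette wheel is covered by (ii). In the other five cases $\Gamma\le1$. ∎

## 5 A Mixed Update Rule Breaks the Barrier

We now keep the additive reward and make the penalty multiplicative. Set
$$\eta=\frac1{12\,n^{3/2}\sqrt{\ln n}},\qquad w_{\max}=\frac m{\eta n}.$$
The *mixed RLHH* starts all weights at $w_{\max}$ and uses max choice. A success sets $w_j\gets\min\{w_j+1,w_{\max}\}$. A failure sets $w_j\gets\max\{(1-\eta)w_j,1\}$.

The scaled weight $v_j=\eta w_j\in[\eta,m/n]$ is essentially a recency-weighted estimate of $P_j$ with an optimistic initial value [14]. Discounted estimates were used for operator selection by Doerr, Doerr and Yang [7]. As for bandits with decaying rewards [10], greedy selection is safe because an old estimate tends to be too high.

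We first prove this optimism. Let $\varepsilon=(\ln n/n)^{1/4}$, so that $\eta=\varepsilon^2/(12n\ln n)$.

**Lemma 8.** *From every state, the expected remaining runtime is $O(n^3)$. With probability $1-O(n^{-2})$, we have $\max_jv_j^{(t)}\ge(1-\varepsilon)P_*(i_t)$ for all $t<T$.*

*Proof.* After $m\lceil\ln(w_{\max})/\eta\rceil=o(n^2)$ consecutive failures, all weights equal $1$. Until the next success, each step then succeeds with probability at least $1/(mn)$. This proves the first claim.

Fix $j$ and a time $t_1<T$. For $t\ge t_1$, let $S_t$ count the successes of $\mathrm{RLS}_j$ in $[t_1,t)$. Let $\mu_t$ be the sum of the success probabilities of its applications in this interval. Then $\exp((1-e^{-\varepsilon})\mu_t-\varepsilon S_t)$ is a supermartingale. By Doob's inequality, with probability at least $1-n^{-5}$,
$$S_t\ge(1-\varepsilon/2)\mu_t-5\ln n/\varepsilon\qquad\text{for all }t\ge t_1. \tag{10}$$
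The probability that (10) fails for some $j$ and some $t_1<T$ is at most $mn^{-5}\mathbb E[T]=O(n^{-2})$. Assume that it never fails.

Fix $t<T$, let $j$ be optimal at level $i_t$, and put $q=(1-\varepsilon/2)P_j(i_t)<m/n$. If $v_j^{(t)}\ge q$ we are done. Otherwise let $t_1$ be minimal such that $v_j<q$ throughout $[t_1,t]$. Then $t_1>0$ and $v_j^{(t_1)}\ge(1-\eta)q\ge q-\eta$.

Suppose that $\mathrm{RLS}_j$ is applied $N$ times in $[t_1,t)$. Each success adds $\eta$ to $v_j$, and each failure subtracts at most $\eta q$. Since $P_j$ is non-increasing in the level, (10) gives $S_t\ge Nq-5\ln n/\varepsilon$. Hence
$$v_j^{(t)}\ge q-\eta-5\eta\ln n/\varepsilon\ge q-\varepsilon/(2n)\ge(1-\varepsilon)P_*(i_t).\qquad∎$$

Given optimism, each application of a poor operator lowers its weight in proportion to the loss it causes. This bounds the total loss.

**Theorem 4.** *For every constant $m\ge2$, the mixed RLHH with operators $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$ optimises LeadingOnes in expected time $T_{\mathrm{opt}}+O(n^{3/2}\sqrt{\log n})$.*

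*Proof.* We bound the expected total loss. Let $\sigma$ be the first time at which the inequality of Lemma 8 fails, and let $\sigma=T$ if there is none. The steps from $\sigma$ on contribute $O(n^{-2})\cdot O(n^3)=O(n)$. Now fix $j$.

There are $O(\varepsilon n)$ levels with $0<d_j(i)<4\varepsilon n$. At each of them $\ell_j(i)=O(\varepsilon)$ by Lemma 2. So $P_j(i)\ge1/(2n)$, and $\mathbb E[N_j(i)]\le n$ by Lemma 1. These levels contribute $O(\varepsilon^2n^2)$.

At a level with $d_j(i)\ge4\varepsilon n$ we have $\ell_j(i)\ge4\varepsilon$. If $\mathrm{RLS}_j$ is selected there before $\sigma$, then $v_j\ge(1-\varepsilon)P_*(i)$. In particular, a penalty is not truncated. The expected decrease of $v_j$ in this step is at least
$$\eta\big((1-P_j(i))v_j-P_j(i)\big)\ge\eta P_*(i)\big(\ell_j(i)-2\varepsilon\big)\ge\frac{\eta\,\ell_j(i)}{2n}.$$
These levels form at most two intervals. On each interval the decreases of $v_j$ telescope to at most $m/n$. So these levels contribute at most $4m/\eta$.

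Both $\varepsilon^2n^2$ and $1/\eta$ are $O(n^{3/2}\sqrt{\log n})$. Summing over $j$ and applying Lemma 1 completes the proof. ∎

## 6 Conclusion

We have shown that the two-operator result of Oliveto, Wang, Wu and Xu does not extend to three operators with their penalty and minimum weight. For constant $m\ge3$, the additive RLHH can be tuned to the optimal leading constant on LeadingOnes exactly when $\beta n/w_{\min}\to\infty$. Its best overhead is $\Theta(n^2/\log^2n)$, and no other score-based rule improves on this order. An additive reward with a multiplicative penalty and max choice improves on it by a polynomial factor.

Our bounds are asymptotic. The constant in Theorem 1 is very small and we have not tried to optimise it, so it says little about practical problem sizes. Future work could determine the sharp constant and decide whether the bound of Theorem 4 is tight. The reverse mixed rule, with a multiplicative reward and an additive penalty, also remains open, as do Nareyek's escalating updates.

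## References

1. Alanazi, F., Lehre, P.K.: Limits to learning in reinforcement learning hyper-heuristics. EvoCOP (2016)
2. Athreya, K.B., Karlin, S.: Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. Annals of Mathematical Statistics 39 (1968)
3. Böttcher, S., Doerr, B., Neumann, F.: Optimal fixed and adaptive mutation rates for the LeadingOnes problem. PPSN (2010)
4. Burke, E.K., et al.: Hyper-heuristics: a survey of the state of the art. Journal of the Operational Research Society 64 (2013)
5. Davis, B.: Reinforced random walk. Probability Theory and Related Fields 84 (1990)
6. Doerr, B.: Analyzing randomized search heuristics via stochastic domination. Theoretical Computer Science 773 (2019)
7. Doerr, B., Doerr, C., Yang, J.: $k$-bit mutation with self-adjusting $k$ outperforms standard bit mutation. PPSN (2016)
8. Doerr, B., Oliveto, P.S., Warwicker, J.A.: Selection hyper-heuristics can automatically adjust the learning period to optimally solve pseudo-Boolean problems. arXiv:2605.29916 (2026)
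9. Freedman, D.A.: On tail probabilities for martingales. Annals of Probability 3 (1975)
10. Heidari, H., Kearns, M., Roth, A.: Tight policy regret bounds for improving and decaying bandits. IJCAI (2016)
11. Lissovoi, A., Oliveto, P.S., Warwicker, J.A.: Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes. Evolutionary Computation 28 (2020)
12. Nareyek, A.: Choosing search heuristics by non-stationary reinforcement learning. In: Metaheuristics: Computer Decision-Making. Kluwer (2003)
13. Oliveto, P.S., Wang, Z., Wu, P., Xu, M.: On the runtime analysis of reinforcement learning hyper-heuristics. arXiv:2607.22036 (2026)
14. Sutton, R.S., Barto, A.G.: Reinforcement Learning: An Introduction, 2nd edn. MIT Press (2018)
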